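# Asymptotic theory for functional regression with known eigenvectors and vanishing regularization

Claude

*Autonomous unpublished manuscript*

**Abstract:** For functional regression with known covariance eigenvectors, as with a periodic stationary regressor, Ruymgaart, Wang and Wei (2013) found the Gaussian limit of a Tikhonov estimator with fixed regularization parameter. We determine how fast the parameter may tend to zero. The standardized scores may be dependent. We assume that they and the regression term have bounded eighth moments, and that only $e^{o(n)}$ eigenvalues exceed the parameter. Let $d$ be the effective dimension of the estimator. The Gaussian approximation to its squared error remains valid if $d=o(n)$ and the errors have a fourth moment. After a diagonal term is subtracted, it remains valid if $d=o(n^2)$, and a finite error variance suffices. Both conditions on $d$ are necessary already in the Gaussian model. For $d=o(n^2)$ we obtain tests of linear hypotheses, spanned by eigenvectors, whose level and local power are asymptotically those of a Gaussian sequence model. For Gaussian data, a finite dimensional hypothesis and no dominant coordinate, the test is asymptotically maximin.

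*AMS 2000 subject classifications:* Primary 62G20, 62J05; secondary 60F05, 62G10.

*Keywords and phrases:* Functional regression, stationary regressor, vanishing regularization, asymptotic distribution, testing linear hypotheses.

## 1. Introduction

Estimating the slope $f$ in a functional linear model requires a regularized inverse of the covariance operator $\Sigma$ of the regressor; see Hall and Horowitz [9]. If the regressor is a periodic, second order stationary process, the eigenvectors of $\Sigma$ are the trigonometric functions and only the eigenvalues have to be estimated (Comte and Johannes [6]).

Ruymgaart, Wang and Wei [18] study this situation in an abstract Hilbert space. Their estimator $\hat f_\delta$ uses the diagonal part of the sample covariance operator and a Tikhonov parameter $\delta$. Their main result, Theorem 6.1, states that $\sqrt n(\hat f_\delta-f_\delta)$ has a Gaussian limit for fixed $\delta$, where $f_\delta=(\delta I+\Sigma)^{-1}\Sigma f$. For a Gaussian regressor they deduce a test of the hypothesis that $f$ lies in the span of finitely many eigenvectors.

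Here we let $\delta$ depend on $n$ and find the exact range in which this Gaussian law still describes the squared error of the same estimator. There are two thresholds, in terms of the effective dimension $d$ defined in (2.2). The approximation holds as it stands for $d=o(n)$, if the errors have a fourth moment. It holds for $d=o(n^2)$ once the diagonal terms of the squared norm are deleted. Neither range can be enlarged. For eigenvalues of order $k^{-\beta}$, the two conditions read $\delta\gg n^{-\beta}$ and $\delta\gg n^{-2\beta}$.

The slope need not be small, the regressor need not be Gaussian, and the approximating law of the squared error need not be close to normal. In exchange we require bounded eighth moments of the standardized scores and of the regression term, whereas [18] needs only $\mathbb E\|X\|^4<\infty$ for fixed $\delta$. We also require that only $e^{o(n)}$ eigenvalues exceed $\delta$. The resulting test is free of the nuisance term that inflates the noise level in [18]. For a fixed law of the regressor, it extends to hypotheses spanned by infinitely many eigenvectors.

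Earlier distribution theory with vanishing regularization mostly concerns sample principal components. Cardot, Mas and Sarda [4] show that no scalar normalization gives their estimators a nondegenerate limit in the norm topology. This is why we use an approximating law that changes with $n$. Tests are studied in [3, 10, 14, 15]. In particular, Hilgert, Mas and Verzelen [10] obtain optimal separation rates, with non-Gaussian errors and eighth moments of the scores, for up to $n^{1/4}/\log^4n$ components. Meister [16] proves equivalence with a white noise model for normal errors and smooth slopes. These authors do not need a known eigenbasis, but sample principal components provide fewer than $n$ directions. With known eigenvectors, the present theory covers almost $n^2$ directions.

Several ideas come from high dimensional statistics. Deleting diagonal terms goes back to Bai and Saranadasa [1] and Chen and Qin [5]. Zhong and Chen [21] use it for regression tests, with unstandardized covariates that follow a factor model. For sums of independent vectors, the role of $d=o(n)$ is known; see [7, 20]. For tests on means with estimated variances, Feng et al. [8] identify biases that matter in dimensions of order $n^2$. Lemma 5.2 is a variant of the invariance principles in [12, 17, 20]. The new step is the expansion in Lemma 4.2. It handles eigenvalues estimated from the same sample, a nonlocal slope and merely uncorrelated scores, throughout the range $d=o(n^2)$.

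Section 2 contains the model and the assumptions. The estimated eigenvalues are treated in Section 3, and the estimator is expanded in Section 4. Section 5 provides two results on quadratic forms. The main theorem and its sharpness are proved in Section 6 and applied to testing in Section 7.

## 2. The model, moment conditions, and notation

Let $\mathbb H$ be a real separable Hilbert space with a known orthonormal basis $p_1,p_2,\dots$. We observe $n$ independent copies $(X_i,\eta_i)$ of $(X,\eta)$, where

$$\eta=\alpha_0+\langle X,f\rangle+\epsilon,\qquad \epsilon\perp\!\!\!\perp X,\quad \mathbb E\epsilon=0,\quad 0<v^2=\mathbb E\epsilon^2<\infty. \tag{2.1}$$

The regressor has unknown mean $\mu$ and covariance operator $\Sigma=\sum_k\sigma_k^2\,p_k\otimes p_k$. The $\sigma_k^2$ are unknown, positive and summable; ties are allowed. Put

$$\xi_k=\frac{\langle X-\mu,p_k\rangle}{\sigma_k},\qquad \theta_k=\sigma_k\langle f,p_k\rangle,\qquad h=\langle X-\mu,f\rangle,\qquad e=\epsilon+h.$$

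The scores $\xi_k$ are uncorrelated with unit variance, $\mathbb Eh\xi_k=\theta_k$, and $\mathbb Eh^2=\sum_k\theta_k^2$.

Errors will be measured through a nonrandom bounded operator $B=\sum_kb_k\,p_k\otimes p_k\neq0$ with $b_k\ge0$. The main examples are the identity and the projections onto spans of eigenvectors. For nonrandom $\delta>0$ define

$$w_k=\frac{b_k^2\sigma_k^2}{(\delta+\sigma_k^2)^2},\quad W=\sum_kw_k,\quad s=\Big(\sum_kw_k^2\Big)^{1/2},\quad d=\frac{W^2}{s^2},\quad \lambda=\frac{\sqrt d}{n}. \tag{2.2}$$

We call $d$ the effective dimension. Note that $d\ge1$ and $W/n=\lambda s$.

The law of $\epsilon$ is fixed. The law of $X$, as well as $\alpha_0$, $f$, $B$ and $\delta$, may depend on $n$. We write $\|\cdot\|_p$ for the $L^p$ norm of a real random variable.

**Assumption 2.1.** For a constant $K$ that does not depend on $n$,

$$\text{(a)}\quad\sup_k\|\xi_k\|_8\le K,\qquad\qquad\text{(b)}\quad\|h\|_8\le K.$$

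**Assumption 2.2.** The number $N=\#\{k:b_k>0,\ \sigma_k^2>\delta\}$ satisfies $\log(1+N)=o(n)$.

Since $N\le\operatorname{tr}\Sigma/\delta$, Assumption 2.2 holds for fixed $\Sigma$ whenever $\delta\ge e^{-o(n)}$. Assumption 2.1(a) holds for every Gaussian regressor. By Minkowski's inequality it implies

$$\|\langle X-\mu,g\rangle\|_8\le K(\operatorname{tr}\Sigma)^{1/2}\|g\|,\qquad g\in\mathbb H. \tag{2.3}$$

Thus (b) is automatic, with a larger $K$, when $\Sigma$ and $f$ are fixed.

**Example 2.1.** Let $\sigma_k^2\asymp k^{-\beta}$ with $\beta>1$, and let $B$ be the identity or a projection that removes a fixed finite number of eigenvectors. As $\delta\to0$ we have $W\asymp\delta^{-1-1/\beta}$ and $s^2\asymp\delta^{-2-1/\beta}$. Hence $d\asymp N\asymp\delta^{-1/\beta}$ and $\max_kw_k/s\to0$.

A bar denotes an average over the sample. In Sections 3 and 4, Assumption 2.1 is in force, and constants implied by $\lesssim$ depend only on $K$ and the error moments that are assumed finite. The bounds in these two sections also hold for $\epsilon=0$. Throughout, $Z_0,Z_1,\dots$ are independent standard normal variables. We write $F_n\approx F_n'$ if

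$$\sup_x|\mathbb P(F_n\le x)-\mathbb P(F_n'\le x)|\to0.$$

## 3. The estimated eigenvalues

The modified sample covariance operator of [18] is

$$\hat D=\frac1n\sum_{i=1}^nD_i=\sum_k\hat\sigma_k^2\,p_k\otimes p_k,\qquad D_i=\sum_k\langle X_i-\bar X,p_k\rangle^2\,p_k\otimes p_k.$$

Its relative errors will be described by

$$t_k=\frac{\delta}{\sigma_k^2},\qquad \rho_k=\frac{\hat\sigma_k^2}{\sigma_k^2},\qquad y_k=\frac{\rho_k-1}{1+t_k},\qquad q_k=\frac{\delta+\sigma_k^2}{\delta+\hat\sigma_k^2}=\frac1{1+y_k}.$$

With $Q_k=\xi_k^2-1$ we have $\rho_k-1=\bar Q_k-\bar\xi_k^{\,2}$. Dropping the index, we also have

$$q-1=-qy,\qquad q^2-1=-q(q+1)y,\qquad q^2-1+2y=(q^2+2q)y^2. \tag{3.1}$$

Let $\Omega_n$ be the event that $q_k\le2$ for all $k$ with $b_k>0$.

**Lemma 3.1.** *We have $\sup_k\|\rho_k-1\|_4\lesssim n^{-1/2}$. Under Assumption 2.2, $\mathbb P(\Omega_n)\to1$.*

*Proof.* The first claim follows from the Marcinkiewicz–Zygmund inequality.

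The inequality $q_k>2$ requires both $\sigma_k^2>\delta$ and $\rho_k<1/2$. The variable $\rho_k^*=n\rho_k/(n-1)$ is a U-statistic with kernel $(\xi_{1k}-\xi_{2k})^2/2$. This kernel is nonnegative, with mean one and second moment at most $2K^4$. As in Hoeffding [11], write $\rho_k^*$ as an average of means of $\ell=\lfloor n/2\rfloor$ independent copies of the kernel. Jensen's inequality and the bound $e^{-x}\le1-x+x^2/2$, $x\ge0$, give

$$\mathbb E\exp(-\tau\ell\rho_k^*)\le\exp\{\ell(-\tau+\tau^2K^4)\},\qquad\tau>0.$$

Taking $\tau=1/(8K^4)$, we obtain $\mathbb P(\rho_k^*<3/4)\le\exp\{-\ell/(64K^4)\}$. For $n\ge3$ it follows that $\mathbb P(\Omega_n^c)\le N\exp\{-\ell/(64K^4)\}$. □

## 4. The modified estimator and its expansion

The estimator and its target are

$$\hat f_\delta=(\delta I+\hat D)^{-1}\frac1n\sum_{i=1}^n\eta_i(X_i-\bar X),\qquad f_\delta=(\delta I+\Sigma)^{-1}\Sigma f.$$

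For $g\in\mathbb H$, the difference $\hat f_\delta-g$ is the average of the vectors

$$\psi_i(g)=(\delta I+\hat D)^{-1}\big\{(\eta_i-\bar\eta)(X_i-\bar X)-(\delta I+D_i)g\big\}.$$

Accordingly $n\|B(\hat f_\delta-g)\|^2=R(g)+T(g)$, where

$$R(g)=\frac1n\sum_i\|B\psi_i(g)\|^2,\qquad T(g)=\frac1n\sum_{i\ne j}\langle B\psi_i(g),B\psi_j(g)\rangle. \tag{4.1}$$

For given $g$, both terms can be computed from the data.

The population counterpart of $B\psi_i(f_\delta)$ is the centered random element

$$Y=\sum_k\sqrt{w_k}\,V_kp_k,\qquad V_k=e\xi_k-\theta_k-\gamma_kQ_k,\qquad\gamma_k=\frac{\theta_k}{1+t_k}. \tag{4.2}$$

It satisfies $\mathbb E\|Y\|^2\lesssim W$. Let $\Gamma$ be its covariance operator, let $Y_i$ be its value at the $i$th observation, and put

$$S=\frac1{\sqrt n}\sum_iY_i,\qquad U=\frac1n\sum_{i\ne j}\langle Y_i,Y_j\rangle.$$

**Remark 4.1.** We may write $V_k=(h-\theta_k\xi_k)\xi_k+\gamma_kt_kQ_k+\epsilon\xi_k$. These three terms generate the components $\mathcal H_1(f)$, $\mathcal H_2(f)$ and $\mathcal H_3$ of the limit $\mathcal H(f)$ in [18, Theorem 6.1]. Thus $\Gamma$ is the covariance operator of $B\mathcal H(f)$ at the current value of $\delta$.

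**Lemma 4.1.** *We have*

$$\Gamma=v^2\sum_kw_k\,p_k\otimes p_k+\Gamma_h,\qquad\Gamma_h\ge0,\qquad\|\Gamma_h\|_{HS}\lesssim s\|h\|_8^2. \tag{4.3}$$

*In particular, $v^2s\le\|\Gamma\|_{HS}\lesssim s$. For every event $A$ and every $L>0$,*

$$\|\mathbb E(1_AY\otimes Y)\|_{HS}\lesssim s\big\{(1+L^2)\mathbb P(A)^{1/8}+\mathbb E\epsilon^21_{\{|\epsilon|>L\}}\big\}. \tag{4.4}$$

*Proof.* Write $Y=e\zeta-Y^\circ$, where

$$\zeta=\sum_k\sqrt{w_k}\,\xi_kp_k,\qquad Y^\circ=\sum_k\sqrt{w_k}(\theta_k+\gamma_kQ_k)p_k.$$

Let $\phi\ge0$ be a function of $X$, and let $(\phi',\zeta')$ be an independent copy of $(\phi,\zeta)$. Using $2\phi\phi'\le\phi^2+\phi'^2$, the uncorrelatedness of the scores and Hölder's inequality, we find

$$\|\mathbb E(\phi\,\zeta\otimes\zeta)\|_{HS}^2=\mathbb E\phi\phi'\langle\zeta,\zeta'\rangle^2\le\sum_kw_k^2\,\mathbb E\phi^2\xi_k^2\le K^2s^2\|\phi\|_{8/3}^2.$$

Since $|\gamma_k|\le|\theta_k|$ and $w_k\le s$, we also have

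$$\mathbb E1_A\|Y^\circ\|^2\lesssim s\|h\|_2^2\,\mathbb P(A)^{1/2}.$$

The elements $\epsilon\zeta$ and $h\zeta-Y^\circ$ are uncorrelated. Let $\Gamma_h$ be the covariance operator of the latter. The Hilbert–Schmidt norm is monotone on nonnegative operators, and $(x-x')\otimes(x-x')\le2x\otimes x+2x'\otimes x'$. Hence (4.3) follows on taking $\phi=h^2$.

For (4.4), take $\phi=\mathbb E(e^21_A\mid X)$. Then

$$\phi\le2(L^2+h^2)\mathbb P(A\mid X)+2\,\mathbb E\epsilon^21_{\{|\epsilon|>L\}}.$$

By Hölder's inequality, the first term has $L^{8/3}$ norm at most $2(L^2+K^2)\mathbb P(A)^{1/8}$. □

Replacing each $q_k$ by one and bounding the errors separately would cost $W/\sqrt n$, which is negligible only for $d=o(n)$. The next lemma shows that the total error in $T(g)$ is much smaller.

**Lemma 4.2.** *Suppose that $\lambda\le1$. For nonrandom $g\in\mathbb H$, put $a=\sqrt nB(f_\delta-g)$. Then*

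$$\mathbb E1_{\Omega_n}\|\sqrt nB(\hat f_\delta-f_\delta)-S\|^2\lesssim\lambda s, \tag{4.5}$$

$$\mathbb E1_{\Omega_n}\big|T(g)-U-2\langle S,a\rangle-\|a\|^2\big|\lesssim\sqrt\lambda\,(s+\|a\|^2). \tag{4.6}$$

*If $\mathbb E\epsilon^4<\infty$, then also*

$$\mathbb E1_{\Omega_n}|R(g)-\operatorname{tr}\Gamma|\lesssim s\sqrt{d/n}+\sqrt\lambda\,(s+\|a\|^2). \tag{4.7}$$

*Proof. Step 1: one coordinate.* Fix $k$ with $b_k>0$ and omit this index. Put

$$z=h-\gamma\xi,\qquad u=\epsilon+z,\qquad c=\theta-\gamma=\gamma t,$$

so that $V=\xi u-c$. The $k$th coordinate of $B\psi_i(f_\delta)$ is

$$\sqrt w\,q\{(\xi_i-\bar\xi)(u_i-\bar u)-c\}=\sqrt w\,q(V_i+\Delta_i),\qquad\Delta_i=-\bar\xi u_i-\bar u\xi_i+\bar\xi\bar u.$$

Note that $\bar\Delta=-\bar\xi\bar u$. Since $|c|\le K$ and $\|z\|_8\lesssim1$, Hölder's inequality and the independence of $\epsilon$ and $X$ give

$$\|u\|_2+\|V\|_2+\|QV\|_2\lesssim1.$$

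Given the regressors, the conditional expectations of $\bar u^2$, $\bar V^2$ and $\overline{u^2}$ are, respectively,

$$v^2/n+\bar z^2,\qquad v^2\overline{\xi^2}/n+(\overline{\xi z}-c)^2,\qquad v^2+\overline{z^2}.$$

Their $L^2$ norms are $O(1/n)$, $O(1/n)$ and $O(1)$. The variables $\bar\xi^{\,2}$, $y^2$ and $\overline{\xi^2}$ depend only on the regressors, and their $L^2$ norms are also $O(1/n)$, $O(1/n)$ and $O(1)$. By the Cauchy–Schwarz inequality,

$$\mathbb Ey^2\bar V^2+\mathbb E\bar\Delta^2\lesssim n^{-2},\qquad\mathbb E\overline{\Delta^2}\lesssim n^{-1}. \tag{4.8}$$

The $k$th coordinate of the vector in (4.5) is $\sqrt{nw}\{(q-1)\bar V+q\bar\Delta\}$. So (3.1) and (4.8) prove (4.5).

*Step 2: the off-diagonal sum.* For centered functions $F,G$ of one observation, put

$$\Pi(F,G)=n^{-2}\sum_{i,j,l\text{ distinct}}V_iF_jG_l,\qquad U_k=\frac1n\sum_{i\ne j}V_iV_j.$$

Terms with different index sets are uncorrelated. Therefore $\|U_k\|_2\lesssim1$ and $\|\Pi(F,G)\|_2\lesssim n^{-1/2}\|F\|_2\|G\|_2$. Let $O_1$ denote any variable whose product with $1_{\Omega_n}$ has $L^1$ norm $\lesssim1/n$.

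We have

$$\frac1n\sum_{i\ne j}V_i\Delta_j=-n\bar V\bar\xi\bar u+\bar\xi\,\overline{Vu}+\bar u\,\overline{V\xi}-\bar\xi\bar u\bar V.$$

Split $n\bar V\bar\xi\bar u=n^{-2}\sum_{i,j,l}V_i\xi_ju_l$ according to coincidences of indices. The terms with $l=i\ne j$ and those with $j=i\ne l$ cancel against the next two summands. Using $\xi_ju_j=V_j+c$, we are left with

$$\frac1n\sum_{i\ne j}V_i\Delta_j=-\Pi(\xi,u)-\frac{U_k}n-\frac{n-1}n\,c\bar V+\frac{\overline{V\xi u}}n-\bar\xi\bar u\bar V.$$

The right side equals $-\Pi(\xi,u)-c\bar V+O_1$. By (4.8), we also have $n^{-1}\sum_{i\ne j}\Delta_i\Delta_j=n\bar\Delta^2-\overline{\Delta^2}=O_1$. Consequently

$$T_k:=\frac1n\sum_{i\ne j}(V_i+\Delta_i)(V_j+\Delta_j)=U_k-2\Pi(\xi,u)-2c\bar V+O_1.$$

Multiply by $q^2$. By (3.1), Lemma 3.1 and the Cauchy–Schwarz inequality,

$$q^2T_k=U_k-\frac2{1+t}\,\bar QU_k-2\Pi(\xi,u)-2c\bar V+O_1.$$

Moreover,

$$\bar QU_k=\Pi(V,Q)+\frac2{n^2}\sum_{i\ne j}Q_iV_iV_j=\Pi(V,Q)+2\,\mathbb E(QV)\,\bar V+O_1,$$

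where the last step follows by centering $Q_iV_i$ and using $\|QV\|_2\lesssim1$. Thus, for a nonrandom $\beta_k$ with $|\beta_k|\lesssim1$,

$$q^2T_k-U_k=-2\Pi(\xi,u)-\frac2{1+t}\Pi(V,Q)+\beta_k\bar V+O_1. \tag{4.9}$$

*Step 3: summation over the coordinates.* We have $T(f_\delta)-U=\sum_kw_k(q_k^2T_k-U_k)$. The $O_1$ terms contribute at most a multiple of $W/n=\lambda s$.

Each of the other terms in (4.9) contains a factor $V_k$, and these factors are weakly correlated across $k$. Indeed, by the Cauchy–Schwarz inequality and Lemma 4.1,

$$\sum_{k,k'}w_kw_{k'}|\mathbb EV_kV_{k'}|\le W\|\Gamma\|_{HS}\lesssim Ws.$$

It follows that $\mathbb E(\sum_kw_k\beta_k\bar V_k)^2\lesssim Ws/n=\lambda s^2$. Next let $F_k,G_k$ be centered and bounded in $L^2$. Since each set of three indices has six orderings,

$$\mathbb E\Big(\sum_kw_k\Pi_k(F_k,G_k)\Big)^2\le\frac6n\sum_{k,k'}w_kw_{k'}\big|\mathbb EV_kV_{k'}\;\mathbb EF_kF_{k'}\;\mathbb EG_kG_{k'}\big|\lesssim\lambda s^2.$$

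This covers both triple sums in (4.9) and proves (4.6) for $g=f_\delta$.

*Step 4: general $g$, and the diagonal.* With $A_i=(\delta I+\hat D)^{-1}(\delta I+D_i)$ we have

$$B\psi_i(g)=B\psi_i(f_\delta)+n^{-1/2}A_ia.$$

On $\Omega_n$, and for $b_k>0$, the $k$th diagonal entry of $A_i$ is at most $2+2(\xi_{ik}-\bar\xi_k)^2$. Hence $\mathbb E1_{\Omega_n}\|A_ia\|^2\lesssim\|a\|^2$. Step 1 gives $\mathbb E1_{\Omega_n}R(f_\delta)\lesssim W$. Therefore

$$\mathbb E1_{\Omega_n}|R(g)-R(f_\delta)|\lesssim\sqrt{W/n}\,\|a\|+\|a\|^2/n\lesssim\sqrt\lambda\,(s+\|a\|^2). \tag{4.10}$$

Now (4.6) follows from (4.5), (4.10) and the identity

$$T(g)=T(f_\delta)+2\langle\sqrt nB(\hat f_\delta-f_\delta),a\rangle+\|a\|^2-R(g)+R(f_\delta).$$

Finally, suppose that $\mathbb E\epsilon^4<\infty$. Then $\|V\|_4\lesssim1$, so $\|\overline{V^2}-\mathbb EV^2\|_2\lesssim n^{-1/2}$. Together with (3.1) and (4.8), this gives

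$$\mathbb E1_{\Omega_n}\big|q^2\,\overline{(V+\Delta)^2}-\mathbb EV^2\big|\lesssim n^{-1/2}.$$

Summing with weights $w_k$ yields the bound $W/\sqrt n=s\sqrt{d/n}$. With (4.10), this proves (4.7). □

## 5. Some results on quadratic forms

In this section $Y$ is any centered, square integrable random element of $\mathbb H$ with covariance operator $\Gamma\ne0$, and $\mathcal G$ is centered Gaussian with the same covariance operator.

Carbery and Wright [2, Theorem 8] show that every polynomial $p$ of degree at most two in finitely many independent standard normal variables satisfies $\mathbb P(|p|\le\tau)\le C(\tau/\|p\|_2)^{1/2}$, with an absolute constant $C$. The variance of $\|\mathcal G+a\|^2$ is at least $2\|\Gamma\|_{HS}^2$. Finite dimensional approximation therefore gives the following.

**Lemma 5.1.** *For all $a\in\mathbb H$, $x\in\mathbb R$ and $\tau>0$,*

$$\mathbb P\big(\big|\|\mathcal G+a\|^2-x\big|\le\tau\big)\le C(\tau/\|\Gamma\|_{HS})^{1/2}.$$

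In particular, an approximation in the sense of $\approx$ by a translate of $\|\mathcal G+a\|^2$ is not affected by terms of order $o_P(\|\Gamma\|_{HS})$.

**Lemma 5.2.** *Let $Y_1,\dots,Y_n$ be independent copies of $Y$. The law of $Y$ and the vector $a$ may depend on $n$. Suppose that $\|a\|^2=O(\|\Gamma\|_{HS})$ and that, for every $\tau>0$,*

$$\big\|\mathbb E\big(Y\otimes Y\,1_{\{\|Y\|^2>\tau n\|\Gamma\|_{HS}\}}\big)\big\|_{HS}=o(\|\Gamma\|_{HS}). \tag{5.1}$$

*Then*

$$F(Y):=\frac1n\sum_{i\ne j}\langle Y_i,Y_j\rangle+\frac2{\sqrt n}\sum_i\langle Y_i,a\rangle\approx\|\mathcal G\|^2-\operatorname{tr}\Gamma+2\langle\mathcal G,a\rangle.$$

*Proof.* Rescale so that $\|\Gamma\|_{HS}=1$. Choose $\tau=\tau_n\to0$ so slowly that (5.1) still holds. Let $Y'$ be the centered version of $Y1_{\{\|Y\|^2\le\tau n\}}$, and let $Y''=Y-Y'$. Then $\|Y'\|^2\le4\tau n$, and the covariance operators satisfy $\Gamma'\le\Gamma$ and $\|\Gamma''\|_{HS}\to0$. The difference

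$$F(Y)-F(Y')=\frac1n\sum_{i\ne j}\langle Y_i'',Y_j+Y_j'\rangle+\frac2{\sqrt n}\sum_i\langle Y_i'',a\rangle$$

has second moment $O(\|\Gamma''\|_{HS})$. Let $(G_i',G_i'')$ be independent Gaussian pairs with the joint covariance of $(Y',Y'')$, independent of the $Y_i$, and put $G_i=G_i'+G_i''$. The same bound holds for $F(G)-F(G')$.

Now replace the $Y_i'$ by the $G_i'$ one at a time. Let $x_1,\dots,x_n$ be the arguments at some stage. As a function of $x=x_i$, the form equals $F_0+2n^{-1/2}\langle x,M\rangle$, where $F_0$ and $M=a+n^{-1/2}\sum_{j\ne i}x_j$ are independent of $x$. We have $\mathbb E\langle x,M\rangle^2=O(1)$. Conditioning on $x$ gives

$$\mathbb E\langle x,M\rangle^4\le8\,\mathbb E\langle x,a\rangle^4+24\,\mathbb E\langle\Gamma'x,x\rangle^2+\frac8n\max_{j\ne i}\mathbb E\langle x,x_j\rangle^4.$$

The first two expectations are $O(1)$ if $x$ is Gaussian. If $x=Y_i'$, they are $O(\tau n)$, because $\|x\|^2\le4\tau n$ and $\mathbb E\langle\Gamma'x,x\rangle\le1$. The last expectation is at most $16\tau^2n^2$ if neither argument is Gaussian. Otherwise it is $O(1+\tau n)$, as is seen by integrating out a Gaussian argument first.

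Hence $\mathbb E\langle x,M\rangle^4=O(1+\tau n)$, and so $\mathbb E|\langle x,M\rangle|^3=O((1+\tau n)^{1/2})$. Let $\varphi$ have three bounded derivatives. In a Taylor expansion of $\varphi$ about $F_0$, the terms up to order two have the same expectation for $Y_i'$ and $G_i'$. Summing the remainders gives

$$|\mathbb E\varphi(F(Y'))-\mathbb E\varphi(F(G'))|=O\big(\|\varphi'''\|_\infty(n^{-1}+\tau)^{1/2}\big).$$

Finally, with $\mathcal G=n^{-1/2}\sum_iG_i$,

$$F(G)=\|\mathcal G\|^2-\frac1n\sum_i\|G_i\|^2+2\langle\mathcal G,a\rangle.$$

The middle average has mean $\operatorname{tr}\Gamma$ and variance $2/n$. All these bounds are uniform over translates of $\varphi$. Smoothing indicators of half-lines and applying Lemma 5.1 completes the proof. □

## 6. The asymptotic distribution of the estimator

### 6.1. The main result

We return to the element $Y$ in (4.2), so that $\mathcal G$ has the law of $B\mathcal H(f)$; see Remark 4.1.

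**Theorem 6.1.** *Let Assumptions 2.1 and 2.2 hold. Let $g=g_n\in\mathbb H$ be nonrandom, and suppose that $a=\sqrt nB(f_\delta-g)$ satisfies $\|a\|^2=O(s)$.*

*(i) If $d=o(n^2)$, then*

$$n\|B(\hat f_\delta-g)\|^2-R(g)\approx\|\mathcal G+a\|^2-\mathbb E\|\mathcal G\|^2. \tag{6.1}$$

*(ii) If $d=o(n)$ and $\mathbb E\epsilon^4<\infty$, then*

$$n\|B(\hat f_\delta-g)\|^2\approx\|\mathcal G+a\|^2. \tag{6.2}$$

*Proof.* In both cases $\lambda\to0$, and $\|\Gamma\|_{HS}\asymp s$ by Lemma 4.1. Lemmas 3.1 and 4.2 give

$$T(g)=U+2\langle S,a\rangle+\|a\|^2+o_P(s).$$

By Markov's inequality, the event in (5.1) has probability $O(\lambda/\tau)$. Letting first $n$ and then $L$ tend to infinity in (4.4) verifies (5.1). Lemmas 5.1 and 5.2 now give (6.1). Under the conditions of (ii), the bound (4.7) shows that $R(g)=\mathbb E\|\mathcal G\|^2+o_P(s)$, and (6.2) follows. □

The choice $g=f_\delta$ gives the law of the squared error, and $g=0$ gives that of a test statistic. If $X$ is Gaussian and $Bf=0$, then $\|\mathcal G\|^2$ is distributed as $(v^2+\langle\Sigma f,f\rangle)\sum_kw_kZ_k^2$, which is the law in [18, Theorem 6.4].

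### 6.2. Sharpness of the two conditions

**Theorem 6.2.** *Let $X$ and $\epsilon$ be Gaussian, and let $f=g=0$. For arbitrary sequences $\Sigma$, $B$ and $\delta$, relation (6.2) implies $d=o(n)$, and relation (6.1) implies $d=o(n^2)$.*

*Proof.* Put $r_i=\eta_i-\bar\eta$ and $\hat v^2=\overline{r^2}$. The vectors $\tilde\xi_k=(\xi_{ik}-\bar\xi_k)_{i\le n}$ are independent of each other and of $r$. Each is standard normal on the orthogonal complement of the constant vector, with squared length $n\rho_k$. Since $q_k\le\max(1,1/\rho_k)$, every fixed moment of $q_k$ is bounded for large $n$, uniformly in $k$ and $\delta$.

Put $Z_k=\langle\tilde\xi_k,r\rangle/\|r\|$. The pairs $(Z_k,\rho_k)$ are independent of each other and of $r$, and

$$n\|B\hat f_\delta\|^2=\hat v^2\sum_kw_kq_k^2Z_k^2.$$

We have $\mathbb E(\rho_k-1)Z_k^2=1/n$. By (3.1), both the mean and the variance of $(q_k^2-1)Z_k^2$ are therefore $O(1/n)$. It follows that

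$$n\|B\hat f_\delta\|^2-v^2W=v^2\sum_kw_k(Z_k^2-1)+(\hat v^2-v^2)W+O_P(s/\sqrt n+W/n).$$

Divide by $s(1+d/n)^{1/2}$. The remainder becomes negligible. The two leading terms are independent and have bounded fourth moments, so every subsequential limit law has variance $2v^4$. Under the same normalization, $\|\mathcal G\|^2-v^2W$ has bounded fourth moments and variance $2v^4/(1+d/n)$. Thus (6.2) forces $d/n\to0$.

For the second claim, write

$$T(0)=\sum_kw_kq_k^2T_k,\qquad T_k=\frac1n\sum_{i\ne j}r_ir_j\tilde\xi_{ik}\tilde\xi_{jk}=\hat v^2Z_k^2-\frac1n\sum_ir_i^2\tilde\xi_{ik}^2.$$

Given $r$, the variables $q_k^2T_k$ are independent, with second moments $O(\hat v^4)$. Spherical symmetry gives

$$\mathbb Eq_k^2\tilde\xi_{ik}\tilde\xi_{jk}=-\frac{\mathbb Eq_k^2\rho_k}{n-1},\qquad i\ne j,$$

and $\mathbb Eq_k^2\rho_k\to1$ uniformly in $k$. Since $\sum_{i\ne j}r_ir_j=-n\hat v^2$, we obtain

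$$\mathbb ET(0)=(v^2+o(1))\lambda s,\qquad\mathbb ET(0)^2=O\big(s^2(1+\lambda)^2\big).$$

After division by $s(1+\lambda)$, both sides of (6.1) are bounded in $L^2$, and the right side is centered. Comparing the means of subsequential limit laws shows that (6.1) forces $\lambda\to0$. □

In the Gaussian model, the proof detects the failure of (6.1) through a bias. The next example shows that, under Assumption 2.1, no nonrandom recentering can remove the second threshold.

**Example 6.1.** Let $\ell$ be odd with $\ell/n^2\to L\in(0,\infty)$, and let $\vartheta$ be uniform on $\{0,1/\ell,\dots,(\ell-1)/\ell\}$. Let $B$ project onto $\ell-1$ eigenvectors whose scores are

$$\sqrt2\cos2\pi j\vartheta,\qquad\sqrt2\sin2\pi j\vartheta,\qquad1\le j\le(\ell-1)/2,$$

as for a randomly shifted periodic curve. Give these eigenvectors the eigenvalue $\ell^{-2}$, let the other scores be independent normal, and take $\delta=1$ and $f=0$. Then $d=\ell-1$ and $N=0$.

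With probability tending to $e^{-1/(2L)}$, the shifts $\vartheta_1,\dots,\vartheta_n$ are distinct. On this event, summing over the selected coordinates gives

$$\sum_k\tilde\xi_{ik}\tilde\xi_{jk}=\ell(1_{\{i=j\}}-1/n),\qquad\text{so that}\qquad\sum_kT_k=\ell\hat v^2/n.$$

Also $|T_k|\le2n\hat v^2$ and $|q_k^2-1|\le6\ell^{-2}$. Hence $T(0)/s=v^2\sqrt L+o_P(1)$ on this event. By Lemma 5.1, such an asymptotic atom rules out approximation by any translate of $\|\mathcal G\|^2$.

## 7. Testing linear hypotheses

### 7.1. Asymptotics under the null hypothesis and local alternatives

Let $\mathbb M$ be the closed span of some of the $p_k$, with orthogonal projection $P$ and $P^\perp=I-P$. We test $H_0:f\in\mathbb M$, using an operator $B$ that vanishes on $\mathbb M$, for example $B=P^\perp$.

For responses $r_1,\dots,r_n$, let $T[r]$ be the statistic $T(0)$ computed with $r_i$ in place of $\eta_i$. It is a quadratic form in $r$. Let $\hat v^2$ be the sample variance of the $r_i$, and put $\hat w_k=b_k^2\hat\sigma_k^2/(\delta+\hat\sigma_k^2)^2$. Fix $\alpha\in(0,1)$. The test rejects when $T[r]>\hat x_\alpha$, where $\hat x_\alpha$ is the upper $\alpha$ quantile of $\hat v^2\sum_k\hat w_k(Z_k^2-1)$ with the data held fixed.

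Let $x_\alpha$ be the corresponding quantile of $v^2\sum_kw_k(Z_k^2-1)$, and define

$$\pi_n(f)=\mathbb P\Big(\sum_kw_k\big\{(vZ_k+\sqrt n\,\theta_k)^2-v^2\big\}>x_\alpha\Big).$$

This is the power of the weighted chi-square test in a Gaussian sequence model with known eigenvalues and noise level. It equals $\alpha$ on $\mathbb M$.

**Theorem 7.1.** *Let Assumptions 2.1(a) and 2.2 hold, let $d=o(n^2)$, and suppose that $\|\langle X-\mu,P^\perp f\rangle\|_8\to0$. Then the probability of rejection is $\pi_n(f)+o(1)$ in each of the following cases.*

*(a) $\mathbb M$ is spanned by $p_1,\dots,p_m$ with $m$ fixed, and the $r_i$ are the residuals of the least squares regression of $\eta$ on $1,\langle X,p_1\rangle,\dots,\langle X,p_m\rangle$. No condition is placed on $Pf$.*

*(b) $\mathbb M$ is spanned by any set of eigenvectors, and $\mathbb M$, $Pf$ and the law of $X$ do not depend on $n$. The first $n_0=\lceil\sqrt n\,\rceil$ observations are used to compute $\check f=P\hat f_{\delta'}$ with $\delta'=n_0^{-1/4}$. The test is computed from the other observations, with $r_i=\eta_i-\langle X_i,\check f\rangle$.*

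*Proof.* Put $a=\sqrt nBf_\delta$, whose coordinates are $\sqrt{nw_k}\,\theta_k$. Passing to subsequences, we may assume that $\|a\|^2/s$ either is bounded or tends to infinity. We first treat the case in which $r=\eta$ and $\|h\|_8\to0$.

In this case $\hat v^2\to v^2$ in probability. Since $\hat w_k=w_kq_k^2\rho_k$, Lemma 3.1 and (3.1) give $\sum_k(\hat w_k-w_k)^2=O_P(s^2/n)$. Thus, given the data, the two variables that define $\hat x_\alpha$ and $x_\alpha$ are at $L^2$ distance $o_P(s)$.

Along a further subsequence, the decreasingly ordered numbers $w_k/s$ converge to limits $\omega_k$. Then $\sum_kw_k(Z_k^2-1)/s$ converges in law to

$$\sum_k\omega_k(Z_k^2-1)+\Big(2-2\sum_k\omega_k^2\Big)^{1/2}Z_0.$$

The support of this law is an interval, so its quantiles are unique. Hence $x_\alpha=O(s)$ and $\hat x_\alpha-x_\alpha=o_P(s)$.

Suppose that $\|a\|^2=O(s)$. By (4.3), we may write $\mathcal G=\mathcal G_0+\mathcal G_h$ with independent terms, where $\mathcal G_0=v\sum_k\sqrt{w_k}Z_kp_k$ and $\|\Gamma_h\|_{HS}=o(s)$. The variable

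$$\|\mathcal G_h\|^2-\operatorname{tr}\Gamma_h+2\langle\mathcal G_h,\mathcal G_0+a\rangle$$

has second moment $o(s^2)$. Theorem 6.1(i) and Lemma 5.1 therefore give

$$T[\eta]\approx\sum_kw_k\big\{(vZ_k+\sqrt n\,\theta_k)^2-v^2\big\}, \tag{7.1}$$

and the claim follows.

For any $a$, we have $U=O_P(s)$ and $\langle S,a\rangle=O_P(\sqrt s\,\|a\|)$. If $\|a\|^2/s\to\infty$, then (4.6) shows that $T[\eta]/\|a\|^2\to1$ in probability. The same holds for the right side of (7.1), so both rejection probabilities tend to one.

(a) The residuals do not depend on $Pf$, so we may assume that $Pf=0$. Up to a constant, $r=\eta-\sum_{j\le m}\hat\beta_j\xi_j$. Here $\hat\beta_j=O_P(n^{-1/2})$, because $\mathbb Ee\xi_j=0$ and the sample covariance matrix of $\xi_1,\dots,\xi_m$ tends to the identity.

For $j,j'\le m$, each of $\eta\pm\xi_j$ and $\xi_j\pm\xi_{j'}$ is a response of the form (2.1), the latter with zero error. Assumption 2.1 holds for them with $2K$. Their shifts are $a$ and $0$ respectively, because $Bp_j=0$. By (4.6), the quadratic form $T[\cdot]$ is $O_P(s+\|a\|^2)$ at all these responses. Polarization yields

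$$T[r]=T[\eta]+O_P\big(n^{-1/2}(s+\|a\|^2)\big).$$

Since $\hat v^2$ remains consistent, the preceding argument applies.

(b) Let $\hat C$ be the sample covariance of $\eta$ and $X$ in the first $n_0$ observations. With $\hat D$ computed from these observations,

$$\check f-Pf_{\delta'}=(\delta'I+\hat D)^{-1}\big\{P(\hat C-\Sigma f)-(\hat D-\Sigma)Pf_{\delta'}\big\}.$$

Both $\|\hat C-\Sigma f\|$ and $\|\hat D-\Sigma\|_{HS}$ are $O_P(n_0^{-1/2})$, so the displayed difference is $O_P(n_0^{-1/4})$. Also $Pf_{\delta'}\to Pf$, because $\Sigma$ is one-to-one.

Condition on the first $n_0$ observations. The remaining pairs $(X_i,r_i)$ follow (2.1) with slope $f-\check f$. By (2.3), the $L^8$ norm of their regression term tends to zero in probability. The first part of the proof holds along every nonrandom sequence with this property, so it applies conditionally. Finally, $\pi_n(f-\check f)=\pi_n(f)$, and replacing $n$ by $n-n_0$ changes this value by $o(1)$. □

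**Remark 7.1.** For a Gaussian regressor, the test in [18] has noise level $v^2+\langle\Sigma Pf,Pf\rangle$, whereas $\pi_n$ involves only $v^2$. Even for fixed $\delta$, the noncentrality parameters are therefore larger here by the factor $1+\langle\Sigma Pf,Pf\rangle/v^2$.

### 7.2. Optimality of the local power

Fix $\kappa>0$ and a sequence $\tau_n\to0$ with $\tau_n/\lambda\to\infty$. Consider the alternatives

$$\mathcal A_n=\big\{(f,v):\ n\|Bf_\delta\|^2\ge\sqrt2\,\kappa v^2s,\quad\langle\Sigma P^\perp f,P^\perp f\rangle\le\tau_nv^2\big\}.$$

Let $\Phi$ be the standard normal distribution function and $z_\alpha=\Phi^{-1}(1-\alpha)$. The lower bound below uses the standard second moment method, with the variance of the response held fixed as in [13, 19].

**Theorem 7.2.** *Let $X$ be Gaussian and let the errors be normal with unknown variance. Let $\mathbb M$ be as in Theorem 7.1(a). Suppose that Assumption 2.2 holds, that $d=o(n^2)$, and that $\max_kw_k/s\to0$. Then the infimum over $\mathcal A_n$ of the power of the test in Theorem 7.1(a) tends to $\Phi(\kappa-z_\alpha)$. For any sequence of tests of asymptotic level $\alpha$, the upper limit of this infimum is at most $\Phi(\kappa-z_\alpha)$, even if the law of $X$ is known.*

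*Proof.* Our test is invariant under rescaling of the response, so in evaluating its power we may take $v=1$. If $\|a\|^2=O(s)$, the linear part of the right side of (7.1) has variance $4\sum_kw_ka_k^2=o(s^2)$, and the quadratic part is asymptotically normal. Hence

$$\pi_n(f)=\Phi\big(\|a\|^2/(\sqrt2\,s)-z_\alpha\big)+o(1).$$

This formula also holds when $\|a\|^2/s\to\infty$. By Theorem 7.1, the lower limit of the minimal power is at least $\Phi(\kappa-z_\alpha)$.

For the converse, let $\mathbb P_0$ correspond to $f=0$ and $v=1$, and choose all intercepts so that $\mathbb E\eta=0$. Take $\ell$ so large that $s_\ell^2=\sum_{k\le\ell}w_k^2\ge(1-1/n)s^2$. For independent uniform signs $\varsigma_k$, put

$$\theta_k=\varsigma_k\Big(\frac{\sqrt2\,\kappa s\,w_k}{ns_\ell^2}\Big)^{1/2}1_{\{k\le\ell\}},\qquad v^2=1-\|\theta\|^2.$$

Then $n\|Bf_\delta\|^2=\sqrt2\,\kappa s$ and $\|\theta\|^2=O(\lambda)$. These parameters belong to $\mathcal A_n$ for large $n$. Let $L_n$ be the likelihood ratio of their mixture with respect to $\mathbb P_0$.

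For symmetric matrices $A,A'$ of norm less than one, the densities of $N(0,I+A)$ and $N(0,I+A')$ relative to $N(0,I)$ have inner product $\det(I-AA')^{-1/2}$. Applying this Gaussian integral to $(\xi_1,\dots,\xi_\ell,\eta)$ gives

$$\mathbb E_0L_n^2=\mathbb E(1-\langle\theta,\theta'\rangle)^{-n},$$

where $\theta'$ is an independent copy of $\theta$. The Rademacher sum $n\langle\theta,\theta'\rangle$ converges in law to $N(0,2\kappa^2)$, and each of its exponential moments is bounded in $n$. Also $|\langle\theta,\theta'\rangle|\le\|\theta\|^2\to0$. Therefore $\mathbb E_0L_n^2\to e^{\kappa^2}$.

By (7.1), applied to $\eta/v$, the statistic $T^*=T[\eta]/(\sqrt2\,s)$ converges in law to $N(0,1)$ under $\mathbb P_0$ and to $N(\kappa,1)$ under the mixture. Put $\Lambda(x)=e^{\kappa x-\kappa^2/2}$ and $\Lambda_J=\min(\Lambda,J)$. Since $\mathbb E\Lambda(Z_0)^2=e^{\kappa^2}$, expanding the square gives

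$$\mathbb E_0\{L_n-\Lambda_J(T^*)\}^2\to\mathbb E\{\Lambda(Z_0)-\Lambda_J(Z_0)\}^2.$$

The right side tends to zero as $J\to\infty$. With $c_\alpha=\Lambda(z_\alpha)$, any test $\phi_n$ of asymptotic level $\alpha$ therefore satisfies

$$\mathbb E_0L_n\phi_n\le c_\alpha\mathbb E_0\phi_n+\mathbb E_0(L_n-c_\alpha)_+\le c_\alpha\alpha+\mathbb E(\Lambda(Z_0)-c_\alpha)_++o(1).$$

The last expression equals $\Phi(\kappa-z_\alpha)+o(1)$. The minimal power over $\mathcal A_n$ cannot exceed the average power $\mathbb E_0L_n\phi_n$. □
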